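\documentclass[reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\Nats}{\mathbb{N}}
\newcommand{\NNInts}{\mathbb{Z}_+}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dee}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Atoms}{\mathscr{A}}
\newcommand{\Dom}{\mathscr{D}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\ceiling}[1]{\lceil #1 \rceil}
\DeclareMathOperator{\NB}{NB}
\DeclareMathOperator{\NBP}{NBP}
\DeclareMathOperator{\BeP}{BeP}
\DeclareMathOperator{\MP}{MP}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{algorithm}{Algorithm}[section]

\begin{document}

\title[Existence and optimality of black-box constructions]
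{Existence and optimality of black-box constructions for random multisets}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We determine which completely random multisets can be built from Bernoulli processes with an unknown base measure, and for which base measures finitely many Bernoulli processes are enough.
Heaukulani and Roy gave such a black-box construction for negative binomial processes, finitary when the base measure is finite.
We allow an arbitrary family of distributions for the multiplicities, and show that three explicit conditions are necessary and sufficient for a finitary construction on finite base measures.
For each such family we identify a set of $\sigma$-finite base measures on which one construction halts almost surely, and off which every construction halts with probability zero.
In the negative binomial case we give, for every real parameter $r>0$, an urn scheme that is optimal path by path: almost surely, no construction delivers the first $n$ multisets from fewer inputs.
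This remains true for constructions tailored to a beta process or to a hierarchy of beta processes.
\end{abstract}

\maketitle

\section{Introduction}

A random multiset assigns a random multiplicity to each point of a space.
In Bayesian nonparametrics the multiplicities are usually taken to be independent given a random \emph{base measure} $B$, an atom of mass $p$ receiving a multiplicity from some distribution $Q_p$.
Bernoulli distributions lead to the Bernoulli process and the Indian buffet process \citep{TJ07,GG11}, and negative binomial distributions to the negative binomial process \citep{ZHDC12,BMPJ15,HR16}.
General families are treated by \citet{James17} and \citet{BWJ18}, whose samplers use the law of a completely random $B$.

\citet[Thms.~3.1 and~4.1]{HR19} showed that, in the negative binomial case, nothing needs to be known about $B$.
For each $r>0$, their \emph{black-box} construction turns Bernoulli processes directed by $B$ into negative binomial processes with parameter $r$ directed by the same $B$.
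If $B$ has finite mass, it is \emph{finitary}: each output depends on finitely many inputs.
Every known sampler of exchangeable Bernoulli processes, such as those of \citet{TG09} and \citet{Roy14}, thereby becomes a sampler of multisets.

In this article we find the full range of validity of that theorem, and the least possible cost in the case it treats.
\begin{enumerate}
\item \emph{Cost.}
For every $r>0$, one urn scheme produces the first $n$ negative binomial processes as soon as every location has been absent from $\ceiling{nr}$ inputs.
Almost surely, no construction stops earlier, even one that is required to work only when $B$ is a given beta process (Theorems~\ref{thm:urn} and~\ref{thm:lower}).

\item \emph{Multiplicities.}
A family $Q$ admits a finitary black-box construction on finite base measures if and only if its probabilities are continuous, its nonzero probabilities have polynomial lower bounds, and it is differentiable in total variation at $p=0$.
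The derivative dictates what must happen on the non-atomic part of $B$ (Theorem~\ref{thm:finite}).

\item \emph{Base measures.}
For each such $Q$ and each $\sigma$-finite $B$, we decide whether finitely many inputs can suffice.
The answer matches the convergence of $\sum_s B\{s\}^a(1-B\{s\})^b$ with expansions of $Q$ to order $a$ at $p=0$ and to order $b$ at $p=1$.
A single construction halts almost surely whenever any construction can halt at all (Theorem~\ref{thm:domain}).
\end{enumerate}
The impossibility statements cover constructions in which the output at one location depends on the input everywhere.
The main step in the third result, Lemma~\ref{lem:local}, extracts from any such construction a rule that acts on one location at a time.

At a single location, our problem is that of a \emph{Bernoulli factory}, which makes an $f(p)$-coin from $p$-coins with $p$ unknown.
\citet{KO94} characterized the feasible $f$, and \citet{PS22} did so for finitely many unknown coins.
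\citet{NP05} and \citet{HNP11} related the smoothness of $f$ to the tail of the running time.
Lemma~\ref{lem:factory}, our only single-coin existence result, adapts these ideas to countably many outcomes.
The conditions at the endpoints that concern us arise because each input tosses infinitely many coins, at unknown locations, and all of them must be dealt with in finite time.
For experiments with finitely many states, \citet{LL26} obtain sharp first-order bounds on the expected cost of exact simulation; our cost bound is instead non-asymptotic and holds almost surely.

Two further ingredients have precedents.
Splitting a negative binomial variable with a P\'olya urn is classical \citep{McK86,Joe96}, and underlies the connection with Dirichlet processes in \citet{ZC15}.
We use it in place of the rejection sampler of \citet{HR19}, which also appears in \citet{HM25}.
Comparing orders of vanishing at the boundary goes back to \citet{KO94}, and a recent preprint \citep{Pow27} uses it to obtain an almost sure lower bound for sampling from powers of a discrete distribution.

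Section~\ref{sec:prelims} fixes notation and says what a construction is.
Section~\ref{sec:urn} presents the optimal urn scheme.
We pass to arbitrary multiplicities in Section~\ref{sec:general} and to infinite base measures in Section~\ref{sec:infinite}.
Two facts about a single coin are proved in the appendix.

\section{Notation and background}
\label{sec:prelims}

Let $\Omega$ be an uncountable Polish space, and write $\Nats=\{1,2,\dots\}$ and $\NNInts=\Nats\cup\{0\}$.
We understand $\sigma$-finiteness relative to an arbitrary fixed partition of $\Omega$ into a sequence of nonempty Borel cells: all measures on $\Omega$ are finite on each cell.
A multiset is identified with an integer-valued measure.
Inequalities between measures hold setwise, $(\alpha)_k$ is the rising factorial, and
\[
\pi_{t,h}(p):=\binom th p^h(1-p)^{t-h},\qquad 0\le h\le t .
\]

\subsection{Base measures}

A \emph{base measure} is a measure
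\[
B=\tilde B+\sum_{s\in\Atoms}p_s\delta_s
\]
with $\tilde B$ non-atomic, $\Atoms$ countable, and $0<p_s<1$.
A \emph{finite modification} of $B$ is a base measure that agrees with $B$ outside a finite set.

\subsection{Multiset processes}

A \emph{multiplicity law} is a pair $(Q,\nu)$, where $Q=(Q_p)_{0<p<1}$ is a probability kernel into $\NNInts$ with $\sup_p Q_p(\Nats)/p<\infty$, and $\nu$ is a finite measure on $\Nats$.
These two bounds make the following process a.s.\ finite on every set of finite $B$-measure.

\begin{definition}[multiset process]
We write $X\sim\MP(Q,\nu,B)$ if $X$ is distributed as
\[
\sum_{s\in\Atoms}\vartheta_s\delta_s+\sum_{(s,x)\in\eta}x\,\delta_s ,
\]
where the $\vartheta_s\sim Q_{p_s}$ are independent and $\eta$ is an independent Poisson process on $\Omega\times\Nats$ with intensity $\tilde B\otimes\nu$.
The locations in the second sum are the \emph{ordinary points} of $X$.
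\end{definition}

The \emph{Bernoulli process} $\BeP(B)$ has $Q_p=\mathrm{Bernoulli}(p)$ and $\nu=\delta_1$.
The \emph{negative binomial process} $\NBP(r,B)$ has $\nu=r\delta_1$ and $Q_p=\NB(r,p)$, that is,
\[
Q_p\{x\}=\frac{(r)_x}{x!}p^x(1-p)^r,\qquad x\in\NNInts .
\]

We will use the Mecke formula \citep[Thms.~4.1 and~4.4]{LP17}: if $\eta$ is a Poisson process with $\sigma$-finite intensity $\mu$ and $f\ge0$ is measurable, then
\begin{equation}\label{eq:mecke}
\EE\sum_{z_1,\dots,z_j}f(z_1,\dots,z_j,\eta)
=\int\EE f\Bigl(z_1,\dots,z_j,\eta+\sum_{i\le j}\delta_{z_i}\Bigr)\,\mu^{j}(\dee z),
\end{equation}
where the sum on the left runs over ordered tuples of distinct points of $\eta$.

\subsection{Constructions}

Let $U,Y_1,Y_2,\dots$ be the coordinates of the canonical space, with $U\in[0,1]$ and each \emph{input} $Y_t$ a simple point measure.
Under $\Pr_B$ they are independent, $U$ is uniform, and $Y_t\sim\BeP(B)$.
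Put $\Fcal_t:=\sigma(U,Y_1,\dots,Y_t)$.
By splitting $U$ and enumerating atoms measurably, we may attach an independent uniform variable to each atom of each input.
All random choices below are made with these variables.

The \emph{column} at $s\in\Omega$ is the sequence $Y_1\{s\},Y_2\{s\},\dots$, whose ones and zeros we call heads and tails.
The columns at the points $s\in\Atoms$ are independent sequences of $p_s$-coins.
Almost surely, every other column contains at most one head.

\begin{definition}[construction]
A \emph{construction} is an $(\Fcal_t)$-stopping time $T\le\infty$ together with an $\Fcal_T$-measurable output $X$, defined on $\{T<\infty\}$, which is a multiset or a tuple of multisets.
Given target laws $\Pi_B$, we call the construction \emph{sound at $B$} if
\[
\Pr_B\{T<\infty,\ X\in\cdot\,\}\le\Pi_B ,
\]
and \emph{exact at $B$} if equality holds.
\end{definition}

Thus an exact construction halts a.s.\ with the correct law, and a sound one is allowed to run forever.

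Suppose that $B\{s\}=0$, and let $y\in\{0,1\}^t$ have $|y|$ heads.
For $E\in\Fcal_t$, let $\kappa(B,s,y;E)$ be the $\Pr_B$-probability that $E$ occurs after each $Y_i$, $i\le t$, is replaced by $Y_i+y_i\delta_s$.
By independence,
\begin{equation}\label{eq:monomial}
\Pr_{B+p\delta_s}\bigl(E\cap\{\text{the column at $s$ begins with $y$}\}\bigr)
=\kappa(B,s,y;E)\,p^{|y|}(1-p)^{t-|y|}.
\end{equation}

\subsection{Summary}

Our target is $\Pi_B=\NBP(r,B)^{\otimes n}$ in Section~\ref{sec:urn} and $\Pi_B=\MP(Q,\nu,B)$ afterwards.
It is enough to construct these for non-random $B$.
Indeed, suppose that $(Y_t)$ is an exchangeable sequence of Bernoulli processes directed by a random $B$, and that a construction is exact at almost every value of $B$.
Restart it after each output, using the unread inputs and fresh randomness.
Given $B$, the outputs are then i.i.d.\ with law $\Pi_B$, whatever the law of $B$ may be.

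\section{An optimal negative binomial urn scheme}
\label{sec:urn}

Let $\tau_m(s)$ be the position of the $m$-th tail in the column at $s$, with $\tau_0(s):=0$, and put
\[
\tau_m:=\sup_{s\in\Omega}\tau_m(s).
\]
This is a stopping time, because $\tau_m\le t$ exactly when $t\ge m$ and no atom of $Y_1+\dots+Y_t$ has mass above $t-m$.
Fix a real $r>0$ and proceed as follows, independently at each location $s$.
\begin{enumerate}[leftmargin=*]
\item For $m\in\Nats$, let the $m$-th \emph{run} consist of the heads that lie between positions $\tau_{m-1}(s)$ and $\tau_m(s)$.
\item Give each head in the $m$-th run a \emph{stamp} in $(m-1,m]$.
With probability $1/i$, the $i$-th head of the run gets a new uniformly distributed stamp.
Otherwise it copies the stamp of a uniformly chosen earlier head of that run.
\item For $n\in\Nats$, let $X_n\{s\}$ be the number of heads at $s$ whose stamps lie in $((n-1)r,nr]$.
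\end{enumerate}

\begin{definition}[stamped urn scheme]
The sequence $(X_n)_{n\in\Nats}$ is the \emph{stamped urn scheme} with parameter $r$.
\end{definition}

Step~2 is the urn of \citet{BM73}.
One may think of each tail as supplying one unit of the parameter $r$.
The stamps divide these units among the outputs, so that whatever one output leaves over is used by the next.

\begin{thm}\label{thm:urn}
Let $r>0$ and let $B$ be a base measure.
Under $\Pr_B$, the stamped urn scheme is an i.i.d.\ sequence with law $\NBP(r,B)$.
For every $n$, the outputs $X_1,\dots,X_n$ are determined at time $\tau_{\ceiling{nr}}$.
This time is a.s.\ finite if $\sum_{s\in\Atoms}p_s^a<\infty$ for some $a\in\Nats$, and a.s.\ infinite otherwise.
\end{thm}

\begin{proof}
Consider an atom of mass $p$.
Its runs are independent, and each has length $g$ with probability $p^g(1-p)$.
The multiples of $r$ cut $(m-1,m]$ into intervals of lengths $\alpha_1,\dots,\alpha_d$ with sum one.
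Given the earlier stamps of the $m$-th run, of which $k$ lie in the $l$-th interval, the $i$-th stamp lies there with probability $(\alpha_l+k)/i$.
The intervals therefore receive $k_1,\dots,k_d$ stamps, with sum $g$, with probability
\[
p^g(1-p)\,\frac{g!}{\prod_lk_l!}\,\frac{\prod_l(\alpha_l)_{k_l}}{g!}
=\prod_{l\le d}\frac{(\alpha_l)_{k_l}}{k_l!}p^{k_l}(1-p)^{\alpha_l}.
\]
So the counts in all such intervals, over all runs, are independent, and an interval of length $\alpha$ has an $\NB(\alpha,p)$ count.
The first parameter is additive under convolution, so the multiplicities of this atom in $X_1,X_2,\dots$ are i.i.d.\ $\NB(r,p)$.
Distinct atoms are independent of each other and of the ordinary points.

An ordinary point of $Y_m$ has a single head, preceded by $m-1$ tails, and so gets one uniform stamp in $(m-1,m]$.
By the marking theorem, the ordinary points and their stamps form a Poisson process on $\Omega\times(0,\infty)$ whose intensity is the product of $\tilde B$ and Lebesgue measure.
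The strips $\Omega\times((n-1)r,nr]$ give independent Poisson processes with intensity $r\tilde B$.
This proves the first claim.

Only the first $\ceiling{nr}$ runs have stamps in $(0,nr]$, which proves the second.
For the third, let $t\ge m\ge1$ and $s\in\Atoms$. Then
\[
p_s^t\le\Pr_B\{\tau_m(s)>t\}\le2^tp_s^{t-m+1}.
\]
Almost surely, each $\tau_m(s)$ is finite and $\tau_m(s)\le m+1$ for all $s\notin\Atoms$.
The two Borel--Cantelli lemmas finish the proof.
\end{proof}

We next show that the scheme cannot be improved on any event of positive probability, and that knowing the law of $B$ is typically of no help.
Call a random base measure \emph{full} if it is purely atomic, a.s.\ nonzero, and of the following form.
It is the sum of countably many fixed atoms, whose masses are independent with positive densities on $(0,1)$, and of atoms $p\delta_s$, where $(s,p)$ runs over an independent Poisson process with intensity $g(s,p)\lambda(\dee s)\dee p$.
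Here $0<g<\infty$ on $\Omega\times(0,1)$, and $\lambda$ is non-atomic, $\sigma$-finite, and possibly zero.
Beta processes and stable beta processes are full.
A hierarchy of beta processes is full conditionally on the level above it.

\begin{thm}\label{thm:lower}
Let $r>0$ and $n\in\Nats$, and consider a construction with target $\NBP(r,\cdot)^{\otimes n}$.
\begin{enumerate}[label=(\roman*)]
\item If it is sound at every finite modification of a base measure $B$, then $T\ge\tau_{\ceiling{nr}}$ $\Pr_B$-a.s.
\item Let $B$ be a random base measure that is full, or conditionally full given some random element.
If the construction is sound at almost every value of $B$, then $T\ge\tau_{\ceiling{nr}}$ a.s.\ on inputs directed by $B$.
\end{enumerate}
\end{thm}

\begin{proof}
Put $m:=\ceiling{nr}$.
Call $y\in\{0,1\}^t$ \emph{deficient} if it has fewer than $m$ tails, and abbreviate $\kappa(B',s,y):=\kappa(B',s,y;\{T=t\})$.
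We must show, for each $t\in\NNInts$, that a.s.\ on $\{T=t\}$ no column begins with a deficient word of length $t$.

Suppose that $B'\{s\}=0$ and that the construction is sound at $B'+p\delta_s$ for a set of $p$ accumulating at $1$.
We claim that
\begin{equation}\label{eq:vanish}
\kappa(B',s,y)=0\qquad\text{for every deficient }y .
\end{equation}
For $k\in\NNInts^n$, let $E_k$ be the event that $T=t$ and $X_i\{s\}=k_i$ for $i\le n$.
By \eqref{eq:monomial} and soundness,
\[
\kappa(B',s,y;E_k)\,p^{|y|}(1-p)^{t-|y|}\le(1-p)^{nr}\prod_{i\le n}\frac{(r)_{k_i}}{k_i!}.
\]
Since $t-|y|\le m-1<nr$, letting $p\uparrow1$ gives $\kappa(B',s,y;E_k)=0$.
Summing over $k$ proves \eqref{eq:vanish}.

(i) If $t<m$, apply \eqref{eq:vanish} with $B'=B$, any $s\notin\Atoms$, and the word of $t$ tails, to get $\Pr_B\{T=t\}=0$.
If $t\ge m$, a deficient column contains a head, so it belongs to an atom of $B$ or to an ordinary point.
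Each $s\in\Atoms$ is excluded by \eqref{eq:monomial} and \eqref{eq:vanish} with $B'=B-p_s\delta_s$.
By \eqref{eq:mecke}, the expected number of deficient ordinary points on $\{T=t\}$ is $\sum_y\int\kappa(B,s,y)\tilde B(\dee s)$, where $y$ runs over the deficient words of length $t$ with one head.
This is zero by \eqref{eq:vanish}.

(ii) Let $\mathcal S$ be a measurable set of base measures at which the construction is sound, with $B\in\mathcal S$ a.s.
After conditioning, we may assume that $B$ is full.
If $s$ is a fixed atom, its mass is independent of $B':=B-B\{s\}\delta_s$.
Hence a.s.\ $B'+p\delta_s\in\mathcal S$ for Lebesgue-almost every $p$, and \eqref{eq:monomial} and \eqref{eq:vanish} exclude $s$.
For the remaining atoms, \eqref{eq:mecke} gives
\[
\int\Pr\{B+p\delta_s\notin\mathcal S\}\,g(s,p)\lambda(\dee s)\dee p=0 .
\]
So a.s., for $\lambda$-almost every $s$, the claim \eqref{eq:vanish} applies with $B'=B$.
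By \eqref{eq:mecke} again, the expected number of these atoms that are deficient on $\{T=t\}$ equals
\[
\sum_{y\text{ deficient}}\int\EE[\kappa(B,s,y)]\,p^{|y|}(1-p)^{t-|y|}g(s,p)\lambda(\dee s)\dee p=0 .
\]
Thus, if $T<\infty$, every atom of $B$ has shown $m$ tails by time $T$.
There is at least one atom, so $T\ge m$, and all other columns consist of tails.
\end{proof}

As an example, let $B$ be a beta process with constant concentration $c>0$ and a non-atomic base measure of mass $\gamma\in(0,\infty)$.
Its masses form a Poisson process with intensity $\gamma c\,p^{-1}(1-p)^{c-1}\dee p$.
Counting the atoms with fewer than $m$ tails gives, for $t\ge m$,
\[
\Pr\{\tau_m\le t\}=\exp\Bigl[-\gamma c\sum_{j<m}\binom tj\frac{\Gamma(t-j)\Gamma(j+c)}{\Gamma(t+c)}\Bigr].
\]
Hence $\Pr\{\tau_m>t\}\sim\gamma\,t^{-c}\,\Gamma(m+c)/\Gamma(m)$ as $t\to\infty$.
The stamped urn scheme has finite mean cost when $c>1$, and by Theorem~\ref{thm:lower} no construction has finite mean cost when $c\le1$.

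For integer $r$ and $n=1$, the scheme of \citet{HR19} also stops at $\tau_r$, so Theorem~\ref{thm:lower} shows that it is optimal in that case.
For non-integer $r$, their rejection sampler makes $(1-p)^{r-\ceiling r}$ proposals on average at an atom of mass $p$ (the exponent is printed with the opposite sign in their Lemma~4.1).
By Wald's identity it reads $\ceiling r(1-p)^{r-\ceiling r-1}$ coins on average, against $\ceiling r/(1-p)$ here.
The largest mass of the beta process exceeds $1-\varepsilon$ with probability asymptotic to $\gamma\varepsilon^c$, so their mean cost is infinite for all $c\le1+\ceiling r-r$.

\section{Generalization to arbitrary multiplicities}
\label{sec:general}

From now on the target is $\MP(Q,\nu,B)$ for a multiplicity law $(Q,\nu)$.

\begin{definition}[regular law]
We call $(Q,\nu)$ \emph{regular} if
\begin{enumerate}[label=\textup{(R\arabic*)}]
\item for each $x$, the function $p\mapsto Q_p\{x\}$ is continuous on $(0,1)$;
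\item for each $x$, this function either vanishes on $(0,1)$ or is bounded below there by $(p(1-p))^{d}$ for some $d=d(x)\in\Nats$;
\item $\sum_{x\ge1}\bigl|Q_p\{x\}/p-\nu\{x\}\bigr|\to0$ as $p\downarrow0$.
\end{enumerate}
\end{definition}

The first two conditions are of the kind found by \citet{KO94}, and they provide a sampler at any one atom.
Running such a sampler everywhere need not terminate, because the running times at infinitely many locations may be unbounded.
We need a sampler that stops at a fixed time whenever it has seen very few heads or very few tails.

\begin{definition}[orders]
For $a\in\NNInts$, we say that $Q$ has \emph{order $a$ at $0$} if there are an integer $t\ge a$ and probability measures $K_0,\dots,K_{a-1}$ on $\NNInts$ such that
\begin{equation}\label{eq:order}
Q_p\ge\sum_{h<a}\pi_{t,h}(p)K_h,\qquad 0<p<1 .
\end{equation}
It has \emph{order $b$ at $1$} if $p\mapsto Q_{1-p}$ has order $b$ at $0$.
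A pair $(a,b)$ with $a\ge1$ and $b\ge0$ is \emph{admissible} if both statements hold.
We call $Q$ \emph{polynomial} if $Q_p=\sum_{h\le t}\pi_{t,h}(p)K_h$ for some $t\ge1$ and probability measures $K_0,\dots,K_t$.
\end{definition}

Order $0$ is no restriction.
For bounded multiplicities, a regular law has order $a$ at $0$ exactly when each $Q_p\{x\}$ is a polynomial plus $O(p^a)$; see Proposition~\ref{prop:taylor}, which covers common unbounded families too.

For a regular law, the pair $(1,0)$ is always admissible.
Indeed, $\log Q_p\{0\}/\log(1-p)$ is bounded near $0$ because $Q_p(\Nats)=O(p)$, and it is bounded on each interval $[\varepsilon,1)$ by (R2).
Therefore
\begin{equation}\label{eq:orderone}
Q_p\ge(1-p)^t\delta_0\quad\text{on }(0,1),\qquad\text{for all large }t .
\end{equation}

The next lemma merges the bounds at the two endpoints and leaves some room to spare.

\begin{lem}\label{lem:pad}
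Let $(a,b)$ be admissible.
There are $M>a+b$ and probability measures $K_h$, indexed by $H:=\{0\le h\le M: h<a\text{ or }h>M-b\}$, such that
\[
L_p:=\sum_{h\in H}\pi_{M,h}(p)K_h\le\bigl(1-p^a(1-p)^b\bigr)Q_p,\qquad0<p<1 .
\]
\end{lem}

\begin{proof}
Let $(t_0,K^0)$ and $(t_1,K^1)$ witness the orders at $0$ and at $1$.
Toss $M:=\max(t_0,t_1)+a+b$ independent $p$-coins.
If there are fewer than $a$ heads, draw from $K^0_i$, where $i$ is the number of heads in the first $t_0$ tosses.
If there are fewer than $b$ tails, draw from $K^1_i$, where $i$ is the number of tails in the first $t_1$ tosses.
These cases are disjoint.
For $h\in H$, let $K_h$ be the law of the draw given $h$ heads in all, which does not depend on $p$.

The last $a+b$ tosses are independent of the earlier ones.
They contain fewer than $a$ heads in the first case and more than $a$ heads in the second.
Applying \eqref{eq:order} at each endpoint gives
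\[
L_p\le\sum_{j<a}\pi_{a+b,j}(p)\,Q_p+\sum_{j>a}\pi_{a+b,j}(p)\,Q_p=(1-\pi_{a+b,a}(p))\,Q_p .\qedhere
\]
\end{proof}

Let $(Q,\nu)$ be regular and keep the notation of Lemma~\ref{lem:pad}.
Letting $p\downarrow0$ shows that $K_0=\delta_0$.
Define
\[
\psi(p):=\sum_{h=a}^{M-b}\pi_{M,h}(p),\qquad R_p:=\frac{Q_p-L_p}{\psi(p)} .
\]
Then $0<\psi(p)\le2^Mp^a(1-p)^b$, and $R_p$ is a probability measure satisfying $p^a(1-p)^bQ_p\le R_p\le Q_p/\psi(p)$.
Consequently $R$ inherits (R1) and (R2).
Condition (R3) has the following consequences.
\begin{itemize}[leftmargin=*]
\item If $a\ge2$, then $Q_p\{x\}=MpK_1\{x\}+O(p^2)$ for $x\ge1$. Hence $K_1=\nu/M$ on $\Nats$.
\item If $a=1$, then $1\notin H$, so $L_p(\Nats)=O(p^2)$ and $\psi(p)=Mp+O(p^2)$.
Hence, as $p\downarrow0$, $R_p$ converges in total variation to a probability measure $R_0$ with $R_0=\nu/M$ on $\Nats$.
\end{itemize}
Lemma~\ref{lem:factory} now supplies a \emph{factory for $R$}: a rule that reads a.s.\ finitely many $p$-coins and returns a draw from $R_p$.
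It does so for all $p\in(0,1)$, and also for $p=0$ when $a=1$.

\begin{algorithm}\label{alg:ab}
Let $(Q,\nu)$ be regular and $(a,b)$ admissible.
Read $Y_1,\dots,Y_M$.
Independently at each location $s$, with $h$ the number of heads seen there:
\begin{enumerate}
\item If $h\in H$, draw $X\{s\}$ from $K_h$. In particular, $X\{s\}=0$ if $h=0$.
\item If $h\notin H$, obtain $X\{s\}$ by running the factory for $R$ on $Y_{M+1}\{s\},Y_{M+2}\{s\},\dots$.
\end{enumerate}
Let $T\ge M$ be the first time at which all of these factories have finished.
\end{algorithm}

The algorithm halts when the following quantity is finite:
\[
\Lambda_{a,b}(B):=\sum_{s\in\Atoms}p_s^a(1-p_s)^b+
\begin{cases}\tilde B(\Omega),&a=1,\\0,&a\ge2.\end{cases}
\]

\begin{lem}\label{lem:alg}
Algorithm~\ref{alg:ab} is sound at every base measure, and exact at $B$ if $\Lambda_{a,b}(B)<\infty$.
\end{lem}

\begin{proof}
At an atom of mass $p$, the output is a.s.\ defined and has law $L_p+\psi(p)R_p=Q_p$.
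The ordinary points of the first $M$ inputs form a Poisson process with intensity $M\tilde B$.
Each has $h=1$ and shows only tails afterwards.
It thus receives an independent mark with law $K_1$ if $a\ge2$, and with law $R_0$ if $a=1$.
Both laws equal $\nu/M$ on $\Nats$, so the points with nonzero marks form a Poisson process with intensity $\tilde B\otimes\nu$.
All these parts are independent.
Hence $X$, which is defined even when $T=\infty$, has law $\MP(Q,\nu,B)$, and soundness follows.

The expected number of locations that reach step~2 is at most $2^M\Lambda_{a,b}(B)$.
If this is finite, then a.s.\ only finitely many factories are started, and each of them halts.
\end{proof}

\begin{thm}\label{thm:finite}
A multiplicity law admits a construction that is exact at every finite base measure if and only if it is regular.
\end{thm}

\begin{proof}
If the law is regular, use Algorithm~\ref{alg:ab} with $(a,b)=(1,0)$, and note that $\Lambda_{1,0}(B)=B(\Omega)$.

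Conversely, let a construction be exact at every finite base measure.
Applying \eqref{eq:monomial} to the measures $p\delta_s$ shows that $Q_p\{x\}$ is a countable sum of terms $\kappa\,p^i(1-p)^j$ with $\kappa\ge0$.
This gives (R2), and shows that $Q_p\{x\}$ is lower semicontinuous.
So is $1-Q_p\{x\}=\sum_{x'\ne x}Q_p\{x'\}$, which gives (R1).

For (R3), fix a non-atomic probability measure $\mu$ on $\Omega$.
Let $N:=\lfloor1/p\rfloor$, and let $\bar\Pr_p$ be the average of $\Pr_B$ over $B=p\sum_{i\le N}\delta_{\xi_i}$, where the $\xi_i$ are i.i.d.\ with law $\mu$.
Fix $t$.
For each nonzero $y\in\{0,1\}^t$, let $N_y$ be the number of columns that begin with $y$.
Under $\bar\Pr_p$ these are multinomial counts with means $Np^{|y|}(1-p)^{t-|y|}$.
As $p\downarrow0$, they converge jointly in law to independent Poisson variables with mean one for $|y|=1$, and to zero for $|y|>1$.
The limit is their law under $\Pr_\mu$, and the convergence is in total variation because the counts are discrete.
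Under both measures, given the counts, the locations are i.i.d.\ with law $\mu$.
Therefore the total variation distance $\varepsilon_t(p)$ between $\bar\Pr_p$ and $\Pr_\mu$ on $\Fcal_t$ tends to zero.

The two laws of $X$ are within $\varepsilon_t(p)+\Pr_\mu\{T>t\}$ of each other.
Since $t$ is arbitrary, their distance tends to zero.
For $C\subseteq\Nats$, consider the event that no multiplicity of $X$ lies in $C$.
Exactness gives
\[
(1-Q_p(C))^N\to e^{-\nu(C)},\qquad\text{and so}\qquad Q_p(C)/p\to\nu(C).
\]
Taking for $C$ the singletons and $\Nats$, we obtain (R3) from Scheff\'e's lemma.
\end{proof}

When $B$ is finite, Algorithm~\ref{alg:ab} inspects only finitely many atoms, so it is finitary in the sense of \citet{HR19}.
Note also that (R3) determines $\nu$ from $Q$.
In particular, the choice $\nu=r\delta_1$ made by \citet{HR16} is the only one for which negative binomial multiplicities have such a construction.

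Theorem~\ref{thm:finite} yields constructions for Poisson multiplicities with mean $\lambda p$ or $-\lambda\log(1-p)$, where $\nu=\lambda\delta_1$.
It rules out mean $\lambda p/(1-p)$, which violates (R2).
It also rules out Bernoulli multiplicities with mean $p\,(2+\sin\log p)/4$, although this function has a Bernoulli factory, because (R3) fails for every $\nu$.

\section{Generalization to infinite base measures}
\label{sec:infinite}

Fix a regular law $(Q,\nu)$.
Different base measures may call for different admissible pairs, and the following algorithm chooses one from the inputs.

\begin{algorithm}\label{alg:all}
If $Q$ is polynomial, read $t$ inputs and draw $X\{s\}$ from $K_h$, independently at each location $s$, where $h$ is the number of heads at $s$.
Otherwise, list the admissible pairs and treat each pair $(a,b)$ in turn:
\begin{enumerate}
\item Read $a+b$ new inputs.
\item If only finitely many locations show $a$ heads followed by $b$ tails in these inputs, run Algorithm~\ref{alg:ab} for $(a,b)$ on the unread inputs and return its output.
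Otherwise move to the next pair.
\end{enumerate}
If no pair is selected, set $T:=\infty$.
\end{algorithm}

\begin{definition}[finitary domain]
If $Q$ is polynomial, its \emph{finitary domain} $\Dom$ consists of all base measures.
Otherwise,
\[
\Dom:=\{B:\Lambda_{a,b}(B)<\infty\text{ for some admissible }(a,b)\}.
\]
\end{definition}

When $B$ is infinite, each input has infinitely many atoms, and what we count is the number of inputs.
Step~2 is then a measurable operation but not a finite computation.
It can be omitted if a suitable pair is known in advance.

\begin{thm}\label{thm:domain}
Let $(Q,\nu)$ be regular.
\begin{enumerate}[label=(\roman*)]
\item Algorithm~\ref{alg:all} is sound at every base measure and exact at every $B\in\Dom$.
\item If $B\notin\Dom$, then $\Pr_B\{T<\infty\}=0$ for every construction that is sound at all finite modifications of $B$.
\end{enumerate}
\end{thm}

In part~(ii) the construction may depend on $B$, and it may combine information from different locations in any way.
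We deal with this by averaging its output over many locations that have shown $h$ heads.
Changing $B$ at one location would bound these averages only up to a factor $1/\Pr_B\{T\le t\}$.
Changing it at many locations at once costs the same factor only once, and the factor disappears in the limit.
The computation resembles the Chernoff bound under product moment inequalities of \citet{PS97}.

\begin{lem}[localization]\label{lem:local}
Suppose that a construction is sound at all finite modifications of $B$, and that $\Pr_B\{T\le t\}>0$ for some $t\ge1$.
Let $H\subseteq\{0,\dots,t\}$ be nonempty, and assume one of the following:
\begin{enumerate}[label=(\alph*)]
\item $\sum_{s\in\Atoms}\min_{h\in H}\pi_{t,h}(p_s)=\infty$;
\item $H=\{0,1\}$ and $\tilde B(\Omega)=\infty$.
\end{enumerate}
Then there are probability measures $(K_h)_{h\in H}$ such that
\begin{equation}\label{eq:minor}
Q_p\ge\sum_{h\in H}\pi_{t,h}(p)K_h,\qquad0<p<1 .
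\end{equation}
\end{lem}

\begin{proof}
Put $E:=\{T\le t\}$ and $\beta:=\Pr_B(E)$.
For arbitrarily large numbers $W$, we will define random measures $(\hat K_h)_{h\in H}$ on $\NNInts$, on the event $E$, with two properties.
First, $\hat K_h(\NNInts)$ agrees on $E$ with a random variable of mean one and variance at most $1/W$.
Second, for all $p\in(0,1)$, $C\subseteq\NNInts$ and $\theta>0$,
\begin{equation}\label{eq:key}
\EE_B\bigl[\ind_E\,(1+\theta)^{W\hat L}\bigr]\le e^{\theta Wq},
\quad\text{where }\hat L:=\sum_{h\in H}\pi_{t,h}(p)\hat K_h(C),\quad q:=Q_p(C).
\end{equation}
We will use the inequality $(1+\theta)^z\le1+\theta z$ for $0\le z\le1$.

\emph{Case (a).}
Let $w_s:=\min_{h\in H}\pi_{t,h}(p_s)$.
Take a finite $F\subseteq\Atoms$ and put $W:=\sum_{s\in F}w_s$, which can be made arbitrarily large.
Let $S_s$ be the number of heads at $s$ in the first $t$ inputs, and set
\[
\hat K_h:=\frac1W\sum_{s\in F}\frac{w_s\,\ind\{S_s=h\}}{\pi_{t,h}(p_s)}\,\delta_{X\{s\}} .
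\]
The formula for its total mass does not involve $X$.
It has mean one and variance at most $W^{-2}\sum_{s\in F}w_s^2/\pi_{t,h}(p_s)\le1/W$.

On $E$ we have $W\hat L=\sum_{s\in F}w_sZ_s$, where
\[
Z_s:=\frac{\pi_{t,S_s}(p)}{\pi_{t,S_s}(p_s)}\,\ind\{S_s\in H,\ X\{s\}\in C\},
\qquad 0\le w_sZ_s\le1 .
\]
For $G\subseteq F$, let $B^G$ be obtained from $B$ by changing the mass of each $s\in G$ to $p$.
On $\Fcal_t$, the density of $\Pr_{B^G}$ with respect to $\Pr_B$ is $\prod_{s\in G}\pi_{t,S_s}(p)/\pi_{t,S_s}(p_s)$.
Soundness at $B^G$ therefore gives
\[
\EE_B\Bigl[\ind_E\prod_{s\in G}Z_s\Bigr]
\le\Pr_{B^G}\bigl(E\cap\{X\{s\}\in C\text{ for all }s\in G\}\bigr)\le q^{|G|}.
\]
Expanding the product over $F$, we obtain
\[
\EE_B\bigl[\ind_E(1+\theta)^{W\hat L}\bigr]
\le\EE_B\Bigl[\ind_E\prod_{s\in F}(1+\theta w_sZ_s)\Bigr]
\le\prod_{s\in F}(1+\theta w_sq)\le e^{\theta Wq}.
\]

\emph{Case (b).}
Take a Borel set $A$ with $W:=\tilde B(A)$ finite and large.
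Let $\zeta$ be the set of pairs $(s,i)$ such that $i\le t$ and $s\in A$ is an ordinary point of $Y_i$.
It is a Poisson process of total intensity $tW$.
Set
\[
\hat K_0:=\delta_0,\qquad\hat K_1:=\frac1{tW}\sum_{(s,i)\in\zeta}\delta_{X\{s\}} .
\]
The first property is immediate.
Let $N$ count the $(s,i)\in\zeta$ with $X\{s\}\in C$.
Then $W\hat L=Wu+vN$, where $u:=\pi_{t,0}(p)\ind\{0\in C\}$ and $v:=\pi_{t,1}(p)/t\le1$.

Draw $\xi_1,\dots,\xi_n$ independently from $\tilde B(\,\cdot\cap A)/W$, and run the construction with base measure $B+p\sum_{l\le n}\delta_{\xi_l}$, which is a.s.\ a finite modification of $B$.
By soundness, the event that $E$ occurs and all $X\{\xi_l\}$ lie in $C$ has probability at most $q^n$.
We bound this probability from below.
With probability $\pi_{t,1}(p)^j\pi_{t,0}(p)^{n-j}$, a specified $j$ of the new atoms show exactly one head in the first $t$ inputs and the others show none.
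Given this, the other $n-j$ locations are independent of $(U,Y_1,\dots,Y_t)$ and have a non-atomic law.
On $E$ they a.s.\ have multiplicity zero, since $X$ has countably many atoms.
The $j$ specified locations, paired with the times of their heads, are i.i.d.\ from the normalized intensity of $\zeta$, and they are added to independent inputs with law $\Pr_B$.
By \eqref{eq:mecke}, the conditional probability that $E$ occurs and these $j$ multiplicities lie in $C$ is $j!\,\EE_B[\ind_E\binom Nj]/(tW)^j$.
Hence
\[
q^n\ge\sum_{j\le n}\binom nj u^{n-j}\Bigl(\frac vW\Bigr)^j j!\;\EE_B\Bigl[\ind_E\binom Nj\Bigr].
\]
Multiplying by $(\theta W)^n/n!$ and summing over $n\ge0$ yields
\[
e^{\theta Wq}\ge e^{\theta Wu}\,\EE_B\bigl[\ind_E(1+\theta v)^N\bigr]
\ge\EE_B\bigl[\ind_E(1+\theta)^{Wu+vN}\bigr],
\]
which is \eqref{eq:key}.

\emph{Passage to the limit.}
In either case, define non-random measures $K^W_h:=\EE_B[\hat K_h\mid E]$.
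The first property and the Cauchy--Schwarz inequality give $|K_h^W(\NNInts)-1|\le(\beta W)^{-1/2}$.
By \eqref{eq:key} and Jensen's inequality,
\[
\sum_{h\in H}\pi_{t,h}(p)K^W_h(C)\le\frac{\theta\,Q_p(C)+W^{-1}\log(1/\beta)}{\log(1+\theta)} .
\]
Let $W\to\infty$ along a sequence, with $\theta=W^{-1/2}$.
The right side tends to $Q_p(C)$.
Taking $p=1/2$ and $C=\{x,x+1,\dots\}$ shows that each sequence $(K_h^W)$ is tight.
Along a subsequence, they all converge to probability measures $K_h$.
Taking $C$ to be a singleton now gives \eqref{eq:minor}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:domain}]
(i) If $Q$ is polynomial, then (R3) gives $K_0=\delta_0$ and $K_1=\nu/t$ on $\Nats$.
The proof of Lemma~\ref{lem:alg} then shows that the algorithm is exact at every $B$.
Otherwise, the number of locations counted in step~2 is a sum of independent Bernoulli variables and, if $a=1$, of the number of points of an independent Poisson process.
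Its mean is $\Lambda_{a,b}(B)$.
It is a.s.\ finite if this mean is finite, and a.s.\ infinite if not.
So the algorithm a.s.\ selects the first listed pair with $\Lambda_{a,b}(B)<\infty$, and selects none if there is none.
The unread inputs are independent of the selection, and Lemma~\ref{lem:alg} applies.

(ii) Suppose that a construction is sound at all finite modifications of $B$ and that $\Pr_B\{T<\infty\}>0$.
We show that $B\in\Dom$.
Let $a$ be the least integer $k\ge1$ such that $\sum_{s:\,p_s\le1/2}p_s^k<\infty$ and, if $k=1$, also $\tilde B(\Omega)<\infty$.
Let $b$ be the least integer $k\ge0$ such that $\sum_{s:\,p_s>1/2}(1-p_s)^k<\infty$.
Either is infinite if no such integer exists.
Choose $t\ge1$ so large that $\Pr_B\{T\le t\}>0$, that \eqref{eq:orderone} holds, and that $t$ exceeds those of $a$ and $b$ that are finite.
We claim that a bound of the form \eqref{eq:minor} holds for each of the sets
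\[
H_0:=\{0\le h\le t:h<a\},\qquad H_1:=\{0\le h\le t:t-h<b\}.
\]

If $a=1$, the claim for $H_0$ is \eqref{eq:orderone}.
If $a>1$, let $k:=\max H_0$, so that $1\le k<a$.
For $p_s\le1/2$ and $h\le k$ we have $\pi_{t,h}(p_s)\ge2^{-t}p_s^k$.
By the minimality of $a$, either the sum of these lower bounds diverges, or $k=1$ and $\tilde B(\Omega)=\infty$.
Lemma~\ref{lem:local} applies in both cases.

If $b=0$, then $H_1$ is empty.
If $b>0$, let $k:=\min(b-1,t)$.
For $p_s>1/2$ and $h\in H_1$ we have $\pi_{t,h}(p_s)\ge2^{-t}(1-p_s)^k$.
The sum of these lower bounds diverges because $k<b$, and Lemma~\ref{lem:local} applies again.

If $a$ or $b$ is infinite, one of the two sets is $\{0,\dots,t\}$.
Both sides of \eqref{eq:minor} are then probability measures, so they are equal and $Q$ is polynomial.
If $a$ and $b$ are finite, the claim says that $(a,b)$ is admissible, and $\Lambda_{a,b}(B)<\infty$ by their definitions.
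In each case $B\in\Dom$.
\end{proof}

We close with two examples, in which the orders are found with Proposition~\ref{prop:taylor}.

First, let $Q_p$ be $\NB(r,p)$ or the Poisson distribution with mean $\lambda p$.
Each $Q_p\{x\}$ is analytic at $0$ and $Q_p\{a,a+1,\dots\}=O(p^a)$, so $Q$ has every order at $0$.
A positive order at $1$, or a polynomial $Q$, would require $Q_p\ge p^tK$ for some probability measure $K$.
In the negative binomial case this fails because $Q_p\{x\}\to0$ as $p\uparrow1$.
In the Poisson case, letting $p\uparrow1$ forces $K$ to be Poisson with mean $\lambda$, and the inequality then fails at $x>t$ as $p\downarrow0$.
For both families, therefore,
\[
\Dom=\Bigl\{B:\sum_{s\in\Atoms}p_s^a<\infty\text{ for some }a\in\Nats\Bigr\},
\]
in agreement with Section~\ref{sec:urn}.

Second, let $Q_p=\mathrm{Bernoulli}(p^\alpha)$ and $\nu=0$, where $k<\alpha<k+1$ for some $k\in\Nats$.
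This law is regular and not polynomial, and it has order $a$ at $0$ exactly when $a\le k$.
If $B$ is purely atomic with masses at most $1/2$, then $B\in\Dom$ if and only if $\sum_sp_s^k<\infty$.
Thus every exponent $k$ occurs as a threshold.
For instance, take $\alpha=3/2$ and let $B$ have atoms of masses $1/2,1/3,1/4,\dots$ in distinct cells.
The target is an a.s.\ \emph{finite} set, and yet no construction that is sound at the finite modifications of $B$ halts with positive probability.
For $\alpha=2$, two inputs always suffice.

\appendix

\section{Polynomial decompositions of count distributions}

For a polynomial $g$ of degree at most $t$, define coefficients $g[t,h]$ by $g=\sum_{h\le t}g[t,h]\pi_{t,h}$.
A theorem of \citet{Polya28} states that these are positive for all large $t$ if $g>0$ on $[0,1]$.
Factoring out powers of $p$ and $1-p$, we get:
\begin{equation}\label{eq:polya}
\text{if $g>0$ on $(0,1)$, then $\min_h g[t,h]\ge0$ for all large $t$.}
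\end{equation}
P\'olya's theorem was applied to coin simulation by \citet{MP05}, and the bookkeeping in the next proof follows \citet{NP05}.

\begin{lem}\label{lem:factory}
Let $J$ be $(0,1)$ or $[0,1)$.
Let $(R_p)_{p\in J}$ be probability measures on $\NNInts$ such that each $R_p\{x\}$ is continuous on $J$ and satisfies \textup{(R2)}.
There is a randomized rule that, for every $p\in J$, reads a.s.\ finitely many $p$-coins and returns a draw from $R_p$.
\end{lem}

\begin{proof}
We first write each nonzero function $f(p)=R_p\{x\}$ on $J$ as an infinite sum of polynomials that are positive on $(0,1)$.
Take $d$ from (R2).
Put $w:=(1-p)^d$ if $0\in J$ and $f(0)>0$, and $w:=(p(1-p))^d$ otherwise.
On $J':=\{p\in J:w(p)>0\}$, the function $F:=f/w$ is continuous and bounded below by a constant $c>0$.
On $J\setminus J'$, both $f$ and $w$ vanish.

Given a compact interval $I\subseteq J'$, choose a continuous $\chi\colon[0,1]\to[0,1]$ that equals one on $I$ and has compact support in $J'$.
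Then $F^*:=c+\chi\cdot(F-c)$ is continuous and positive on $[0,1]$, is at most $F$ on $J'$, and equals $F$ on $I$.
By the Weierstrass theorem, some polynomial $P$ satisfies $F^*/4\le P\le F^*/2$.
The remainder $F-P$ is at least $c/2$ on $J'$ and at most $3F/4$ on $I$.
Repeating this along intervals that increase to $J'$ gives $F=\sum_kP_k$ on $J'$, and so $f=\sum_kwP_k$ on $J$.

List the summands for all $x$ as $g_1,g_2,\dots$, and let $x_n$ be the value to which $g_n$ belongs.
The polynomials $u_n:=1-g_1-\dots-g_n$ are positive on $(0,1)$ and tend to zero on $J$.
By \eqref{eq:polya}, choose $t_1<t_2<\cdots$ such that $g_n[t_n,h]\ge0$ and $u_n[t_n,h]\ge0$ for all $h$.
If the rule is still running at stage $n$, it counts the heads $h$ among the first $t_n$ coins.
It then stops and returns $x_n$ with probability $g_n[t_n,h]/u_{n-1}[t_n,h]$, where $0/0:=0$.
This ratio lies in $[0,1]$ because $u_{n-1}=g_n+u_n$.

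Suppose that stage $n$ is reached with probability $u_{n-1}(p)$ for all $p$, as is true for $n=1$.
The probability of reaching it with $h$ heads has the form $v_h\pi_{t_n,h}(p)$, where $v_h$ does not depend on $p$.
By linear independence, $v_h=u_{n-1}[t_n,h]$.
So the rule stops at stage $n$ with probability $g_n(p)$ and reaches stage $n+1$ with probability $u_n(p)$.
Induction and summation over $n$ complete the proof.
\end{proof}

\begin{prop}\label{prop:taylor}
Let $Q$ satisfy \textup{(R2)} and let $a\in\Nats$.
If $Q$ has order $a$ at $0$, then each $Q_p\{x\}$ is a polynomial plus $O(p^a)$ as $p\downarrow0$.
The converse holds if $Q_p\{x:x>x_0\}=O(p^a)$ for some $x_0$.
The same statements hold at $1$, with $1-p$ in place of $p$.
\end{prop}

\begin{proof}
The difference of the two sides of \eqref{eq:order} is a measure of mass $O(p^a)$, which gives the first statement.

For the converse, we find for each $x\le x_0$ a polynomial $g_x$, either zero or positive on $(0,1)$, such that $Q_p\{x\}-g_x(p)$ is nonnegative on $(0,1)$ and is $O(p^a)$.
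If $Q_p\{x\}=O(p^a)$, take $g_x=0$.
Otherwise $Q_p\{x\}=p^iP(p)+O(p^a)$ for some $i<a$ and some polynomial $P$ with $P(0)>0$.
Put $G:=P-c_1p^{a-i}+c_2p^{a-i+1}$.
Choosing first $c_1$ and then $c_2$ large, we have $G>0$ on $[0,1]$ and $p^iG(p)\le Q_p\{x\}$ on some interval $(0,\varepsilon]$.
Let $g_x:=p^iG\cdot(1-p^a)^N$.
On $[\varepsilon,1)$, with $d$ from (R2) and $N$ large,
\[
g_x(p)\le(\max G)\,a^d(1-p)^d(1-\varepsilon^a)^{N-d}\le\varepsilon^d(1-p)^d\le Q_p\{x\}.
\]
So $g_x$ has the required properties.

By \eqref{eq:polya}, take $t\ge a$ such that all $g_x[t,h]$ are nonnegative.
For $h<a$, put $K_h:=\sum_{x\le x_0}g_x[t,h]\delta_x$.
The polynomial $1-\sum_xg_x$ is $O(p^a)$, so its coefficients with $h<a$ vanish, and each $K_h$ is a probability measure.
Finally, $\sum_{h<a}\pi_{t,h}(p)K_h\{x\}\le g_x(p)\le Q_p\{x\}$ for $x\le x_0$, which gives \eqref{eq:order}.
The statements at $1$ follow because (R2) is symmetric under $p\mapsto1-p$.
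\end{proof}

\end{document}
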